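\documentclass[onecolumn,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{Universal Dynamic Repertoire of an Inhibitory Spiking Population\\ with Baire-Generic Threshold Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Neurons of one cell type differ in their spike thresholds, and the width of the threshold distribution can move a population between a few dynamic regimes.
How large can the dynamic repertoire of a single heterogeneous population be?
We answer this question for noise-free, all-to-all coupled Izhikevich neurons with infinite peak and reset potentials and no subthreshold adaptation, sharing one inhibitory synapse whose reversal potential lies below an explicit bound.
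For a dense $G_\delta$ set of threshold densities in $L^1$, supported above the resting potential, we prove that the repertoire contains every input-driven flow on a torus of any dimension, to any accuracy.
The density and the synapse stay fixed.
The baseline of the common input current selects the flow, small slow variations of the same current drive it, and its state is read from phases of the population firing rate.
In all sufficiently large networks started at rest, this readout obeys the target equation forever, in slow time and up to a small error per unit time.
These regimes occupy narrow windows of current near the onset of firing.
The densities are irregular, but they approximate every other one in $L^1$, including the truncated Lorentzian.
\end{abstract}

\maketitle

\section{The Repertoire of a Heterogeneous Population}

Neurons differ both between and within cell types.
Gast, Solla, and Kennedy \cite{gast22} modeled within-type heterogeneity by a Lorentzian distribution of spike thresholds, and computed bifurcation diagrams with respect to the input current.
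They found oscillations in an inhibitory population, bi-stability in an excitatory one, and richer diagrams when several cell types were coupled.
They proposed that heterogeneity controls the dynamic repertoire of a circuit.
Later work developed the mean-field theory \cite{gast23}, studied computational tasks \cite{gast24}, and fitted mixtures of Lorentzians to recorded thresholds \cite{gast26}.

What limits the repertoire of one cell type?
Existing universality results do not say, because they adapt the network to each target.
Classical theorems choose the synaptic weights \cite{funahashi}.
Williams \textit{et al.}\ \cite{williams} choose only the biases of rate units, but use them to select a subnetwork from a random weight matrix, and obtain approximations over finite times.
Kuramoto reservoirs rely on a trained feedback loop \cite{dejong}.
A population in the sense of Ref.~\cite{gast22} has one synaptic weight, a fixed threshold distribution, and one input.

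Here we show that this is enough.
In the spiking network specified below, a topologically generic threshold density lets one inhibitory population approximate every input-driven flow, each in its own window of input current.
Two mechanisms are responsible.
First, a spike train contains all harmonics of its frequency, whereas the phase response of the neuron contains only the first.
Resonances among three neurons can therefore act in one direction only, and thresholds can encode a directed circuit.
Second, the current recruits neurons in the order of their thresholds.
One distribution can therefore hold infinitely many circuits: while one of them runs, those with higher thresholds are silent, and those with lower thresholds contain too few neurons to interfere.

Several ingredients have precedents.
Hoppensteadt and Izhikevich \cite{hoppensteadt} showed that uniformly coupled oscillators with distinct frequencies acquire a programmable connectivity from a multi-frequency external input.
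Three-frequency resonances were studied by Komarov and Pikovsky \cite{komarov}, and Nijholt \textit{et al.}\ \cite{nijholt} derived them from pairwise coupling at second order.
We also use the phase form of the neuron \cite{ermentrout}, the method of averaging \cite{sanders}, and the synchronizing effect of inhibition \cite{vreeswijk}.
The idea that universality can be a generic property comes from the theory of diffeomorphisms \cite{bonatti,turaev}.
Our proofs concern the spiking network itself and use no mean-field closure.

\section{Phase Models of Heterogeneous Spiking Neural Networks}

\subsection{The Network and its Repertoire}

We study $N$ neurons governed by
\begin{align}
C\dot v_i&=k(v_i-v_r)(v_i-v_{\theta,i})-u+I(t)+gs(E-v_i),\label{eq:v}\\
\tau_u\dot u&=-u+\tau_u\kappa r,\qquad \tau_s\dot s=-s+\tau_sJr.\label{eq:us}
\end{align}
A neuron spikes when $v_i$ reaches $+\infty$ and is then reset to $-\infty$.
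The rate $r$ is $1/N$ times the sum of unit impulses at all spike times.
We take $C,k,g,\tau_u,\tau_s>0$ and $J,\kappa\ge0$.
This is the model of Ref.~\cite{gast22} with subthreshold adaptation $b=0$, in the limit of infinite peak and reset potentials used there for the mean-field derivation.
The network always starts at rest: $v_i=v_r$ and $s=u=0$.

Fix a lower bound $v_->v_r$ for the thresholds.
Let $\mathcal P$ be the complete metric space of probability densities on $[v_-,\infty)$ with the $L^1$ distance.
A neuron with threshold $v_-$ begins to fire at the current $I_-=k(v_--v_r)^2/4$.
With $v_m=(v_r+v_-)/2$, our assumptions are
\begin{align}
gJ\tau_s(E-v_m)&\ne\kappa\tau_u,\tag{A}\\
gJ\tau_s\Big[\frac{C}{2k}+\tau_s(E-v_m)\Big]&<\kappa\tau_u^2.\tag{B}
\end{align}
Both hold at every coupling strength $J>0$ if $E<v_m-C/(2k\tau_s)$.
The fast-spiking and low-threshold-spiking parameters of Ref.~\cite{gast22} satisfy this inequality for every $v_->v_r$.

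A \textit{target} is a continuous map $F:\T^n\times[-1,1]\to\R^n$, where $\T=\R/2\pi\Z$.
A \textit{signal} is a $1$-Lipschitz function $\lambda:[0,\infty)\to[-1,1]$.
A continuous path $x$ in $\R^n$ is a \textit{$\delta$-solution} of $dx/dT=F(x,\lambda(T))$ if, in the maximum norm,
\begin{equation}
\Big|x(T_2)-x(T_1)-\int_{T_1}^{T_2}F(x,\lambda)\,dT\Big|\le\delta\,(1+T_2-T_1)\qquad\text{for all }0\le T_1\le T_2.\label{eq:delta}
\end{equation}

We observe only the population rate.
Given frequencies $\Omega_1,\dots,\Omega_{4n}$ and a window length $t_0$, define
\begin{equation}
\hat r_j(t)=\int_{t-t_0}^{t}r(t')\,\ee^{-\ii\Omega_jt'}dt',\qquad
\hat x_i=\arg\frac{\hat r_i}{\hat r_{n+i}\,\hat r_{2n+i}\,\hat r_{3n+i}}\quad(i\le n).\label{eq:readout}
\end{equation}
A \textit{setting} consists of the $\Omega_j$, of $t_0$, and of positive constants $I_*,\alpha,\gamma$.
The network \textit{emulates $F$ to accuracy $\delta$} at this setting if, for every signal $\lambda$, its response to
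\begin{equation}
I(t)=I_*+\alpha\lambda(\gamma t)\label{eq:input}
\end{equation}
has the following property.
There is a $\delta$-solution $x$ with $|x(0)|\le\delta$ such that $\hat x(t)$ is defined and lies within $\delta$ of $x(\gamma t)$ on $\T^n$, for all $t\ge t_0$.

\begin{theorem}\label{thm}
Assume (A) and (B).
There is a dense $G_\delta$ set $\mathcal U\subset\mathcal P$ such that every $p\in\mathcal U$ has the following property.
For every $n$, every target $F$, and every $\delta>0$, there is a setting with $I_-<I_*<I_-+\delta$ such that, if $v_{\theta,1},v_{\theta,2},\dots$ are drawn independently from $p$, then almost surely the network emulates $F$ to accuracy $\delta$ for all sufficiently large $N$.
\end{theorem}

The density does not depend on the target, and the setting does not depend on $N$ or on the signal.
Constant signals show that every continuous one-parameter family of flows is approximated on some interval of constant currents.
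Since eq.~\eqref{eq:delta} holds at all times, attractors are reproduced as well.

\begin{lemma}\label{lem:persist}
Let a Lipschitz autonomous vector field on a torus have an asymptotically stable compact set $\mathcal A$ whose basin contains $0$.
For every $\delta'>0$ there are $T_0,\delta>0$ such that every $\delta$-solution with $|x(0)|\le\delta$ stays within $\delta'$ of $\mathcal A$ for $T\ge T_0$.
\end{lemma}

\begin{proof}
Take a compact neighborhood $\mathcal N$ of $\mathcal A$, inside the basin, whose forward orbit stays within $\delta'/2$ of $\mathcal A$.
Take $T_0$ such that the time-$T_0$ map sends $\mathcal N\cup\{0\}$ into the interior of $\mathcal N$.
By Gronwall's inequality, on any interval of length $T_0$ a $\delta$-solution is within $O(\delta)$ of the exact solution with the same starting point.
For small $\delta$, induction gives $x(jT_0)\in\mathcal N$ for all $j\ge1$, and the claim follows.
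\end{proof}

\subsection{Derivation of the Averaged Equations}

Set $w=k(v-v_r)/C$ and $\theta=k(v_\theta-v_r)/C$.
Multiply $I,u,\kappa$ by $k/C^2$, multiply $s,J$ by $g/C$, and replace $E$ by $k(E-v_r)/C$, keeping the same letters.
From now on $k$ is an index.
Equation~\eqref{eq:us} is unchanged, and eq.~\eqref{eq:v} becomes
\begin{equation}
\dot w=w(w-\theta)+I-u+s(E-w).\label{eq:w}
\end{equation}
Fix $I_*>0$.
An isolated neuron with $\theta>0$ fires periodically exactly when $\theta<\theta_c=2\sqrt{I_*}$.
Let $\theta_-$ correspond to $v_-$.
Conditions (A) and (B) say that
\begin{equation}
G:=\frac{(2E-\theta_c)J\tau_s-2\kappa\tau_u}{2\pi}\ne0,\qquad
J\tau_s[1+(2E-\theta_c)\tau_s]<2\kappa\tau_u^2\label{eq:AB}
\end{equation}
at $\theta_c=\theta_-$, and hence for all nearby $\theta_c$.

For a threshold $0<\theta_j<\theta_c$, put $\omega_j=(\theta_c^2-\theta_j^2)^{1/2}$ and define a real phase $\vp_j$ by $2w=\theta_j-\omega_j\cot(\vp_j/2)$.
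Spikes occur at $\vp_j\in2\pi\Z$.
Write $\sigma=(s,u)$, $\Lambda=\mathrm{diag}(1/\tau_s,1/\tau_u)$, and $\bm J=(J,\kappa)$.
If only $M$ neurons fire, each with weight $\eps$ in the rate, then
\begin{align}
\dot\vp_j&=\omega_j+Z_j(\vp_j)\cdot\sigma+\frac{2}{\omega_j}(1-\cos\vp_j)(I-I_*)+q_j,\qquad
\dot\sigma=-\Lambda\sigma+\eps\bm J\sum_{k=1}^Mr_k,\label{eq:phase}\\
Z_j(\vp)&=(\sin\vp,\,0)+\frac{1-\cos\vp}{\omega_j}\,(2E-\theta_j,\,-2),\nonumber
\end{align}
where $r_k$ is the spike train of neuron $k$.
Rest corresponds to $\sigma(0)=0$ and $\vp_j(0)=2\arctan(\omega_j/\theta_j)$.
We have added perturbations $q_j(t)$ for later use, and call them \textit{admissible} if
\begin{equation}
|q_j|\le\eps^{1/2},\qquad\int_t^{t+1}|q_j|\,dt'\le\eps^3\quad\text{for all }t\ge0.\label{eq:adm}
\end{equation}

Let $\nu_1,\dots,\nu_M>0$ have pairwise irrational ratios.
A \textit{gate into $j$} is an unordered pair $\{k,l\}$ of other neurons with $\nu_j=m\nu_k+m'\nu_l$ for integers $m,m'$, which are then unique and nonzero.
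With $\xi=m\nu_k$ and $\xi'=m'\nu_l$, its \textit{strength} is
\begin{equation}
A=\frac1{mm'}\Big[\frac1{\nu_j}+\frac{\xi}{\xi'^2-\nu_k^2}+\frac{\xi'}{\xi^2-\nu_l^2}\Big].\label{eq:A}
\end{equation}
If $|m|,|m'|\ge2$, the same relation gives no gate into $k$ or $l$.

\begin{proposition}\label{prop:avg}
Let $G\ne0$, and fix such $\nu_j$, real numbers $d_j$, and $\delta>0$.
For all small $\zeta>0$, and then all small $\eps>0$, there are frequencies $\omega_j=\zeta\nu_j+O(\eps)$ with the following property.
Put $\mu=G^2\eps^2/\zeta$ and $I=I_*+\frac12\zeta\mu\,\iota(\mu t)$.
For every signal $\iota$ and every admissible $q$, the phases $\psi_j=\vp_j-\zeta\nu_jt$ form, in the time $\tau=\mu t$, a $\delta$-solution of
\begin{equation}
\frac{d\psi_j}{d\tau}=d_j+\frac{\iota(\tau)}{\nu_j}+\sum_{\text{gates into }j}A\cos(m\psi_k+m'\psi_l-\psi_j).\label{eq:avg}
\end{equation}
\end{proposition}

\begin{proof}
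Until the last paragraph $\zeta$ is fixed, and $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$, uniformly in $t$, $\iota$, and $q$.
While $|\sigma|\le\eps^{1/2}$ we have $|\dot\vp_j-\omega_j|\le\omega_j/2$, so the interspike intervals are bounded below and $\sigma=O(\eps)$.
These bounds therefore hold for all times, and for bounded $t'$,
\begin{equation}
\vp(t+t')=\vp(t)+\zeta\nu t'+O(\eps).\label{eq:lin}
\end{equation}
Call a function on $\T^M$ \textit{regular} if it is uniformly continuous on the open cube $(0,2\pi)^M$.
The phases cross the faces of this cube at speeds bounded below.
Thus, when a regular function is integrated over a bounded time window, dropping the error in eq.~\eqref{eq:lin} changes the integral by $o(1)$.

\textit{Removing the jumps.}
Let $S_k$ be the $2\pi$-periodic function equal to $(1-\ee^{-2\pi\Lambda/\omega_k})^{-1}\ee^{-\Lambda\vp/\omega_k}\bm J$ on $[0,2\pi)$.
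It jumps by $\bm J$ at each spike.
Hence $\rho=\sigma-\eps\sum_kS_k(\vp_k)$ is continuous, and
\begin{equation}
\dot\rho=-\Lambda\rho+\eps\sum_k\frac{\Lambda S_k(\vp_k)}{\omega_k}(\dot\vp_k-\omega_k).\label{eq:rho}
\end{equation}
It follows that $\rho=O(\eps^2+\eps\ee^{-ct})$, where $c=\frac12\min(1/\tau_s,1/\tau_u)$.
With $f_{jk}=Z_j(\vp_j)\cdot S_k(\vp_k)$, we obtain
\begin{equation}
\dot\vp_k-\omega_k=\eps\sum_lf_{kl}+O(\eps^2+\eps\ee^{-ct}+|q_k|).\label{eq:first}
\end{equation}
Insert this in eq.~\eqref{eq:rho}, integrate, and apply eq.~\eqref{eq:lin} on long bounded windows.
The result is
\begin{equation}
\rho=\eps^2\sum_{k,l}\rho_{kl}(\vp)+o(\eps^2)+O(\eps\ee^{-ct}),\qquad
\rho_{kl}(\vp)=\int_0^\infty\ee^{-\Lambda t'}\Big(\frac{\Lambda S_kf_{kl}}{\omega_k}\Big)(\vp-\omega t')\,dt'.\label{eq:rho2}
\end{equation}
Each $\rho_{kl}$ is a continuous function of $(\vp_k,\vp_l)$.

\textit{Removing the first order.}
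Let $\bar f_{jk}$ be the mean of $f_{jk}$, and let $h_{jk}(\vp_j,\vp_k)$ be the zero-mean solution of $\omega\cdot\nabla h_{jk}=f_{jk}-\bar f_{jk}$.
For $j=k$ this is a single integration.
For $j\ne k$, only the harmonics $0,\pm1$ of $\vp_j$ occur, and each gives a linear ordinary differential equation in $\vp_k$.
These have periodic solutions because $\omega_j/\omega_k\notin\Z$.
There are thus no small divisors, and $h_{jk}$ is Lipschitz with regular derivatives.
By eqs.~\eqref{eq:first} and \eqref{eq:rho2}, the corrected phase $\tilde\vp_j=\vp_j-\eps\sum_kh_{jk}$ satisfies, almost everywhere,
\begin{align}
\frac{d\tilde\vp_j}{dt}&=\omega_j+\eps\sum_k\bar f_{jk}+\frac{\mu\iota}{\nu_j}(1-\cos\vp_j)+\eps^2\sum_{k,l}R_{jkl}+o(\eps^2)+O(\eps\ee^{-ct}+|q|),\label{eq:second}\\
R_{jkl}&=Z_j\cdot\rho_{kl}-\sum_{a\in\{j,k\}}(\partial_ah_{jk})f_{al}.\nonumber
\end{align}
The $R_{jkl}$ are regular and depend continuously on $\omega$ in the supremum norm, so we may evaluate them at $\omega=\zeta\nu$.

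\textit{Averaging the second order.}
Consider time averages along the linear flow $\vp+\zeta\nu t'$.
The function $R_{jkl}$ depends only on $\vp_j,\vp_k,\vp_l$.
If two indices coincide, Weyl's equidistribution theorem shows that its averages converge to a constant, uniformly in $\vp$.
Otherwise $R_{jkl}=\sum_{|e|\le2}\ee^{\ii e\vp_j}\Phi_e(\vp_k,\vp_l)$ with regular $\Phi_e$.
Approximate $\Phi_e$ in $L^1$ by a trigonometric polynomial, and apply Weyl's theorem to the modulus of the difference, which is Riemann integrable.
This shows that the averages converge uniformly to the sum of the Fourier modes with $e\nu_j+m\nu_k+m'\nu_l=0$.
There is at most one such mode for each $e$.
They are computed in Appendix A, where we find that the averages of $R_j=\sum_{k,l}R_{jkl}$ converge to
\begin{equation}
\bar R_j=R_j^0+\frac{G^2}{\zeta}\sum_{\text{gates into }j}\mathrm{Re}\big[A(\zeta)\,\ee^{\ii(m\vp_k+m'\vp_l-\vp_j)}\big],\qquad\lim_{\zeta\to0}A(\zeta)=A,\label{eq:Rbar}
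\end{equation}
with $R_j^0$ constant.
Given $\delta'>0$, choose a window long enough that the averages are within $\delta'$ of $\bar R_j$.
Dividing $[t_1,t_2]$ into such windows and using eq.~\eqref{eq:lin} gives, for small $\eps$,
\begin{equation}
\Big|\int_{t_1}^{t_2}(R_j-\bar R_j)(\vp(t))\,dt\Big|\le2\delta'(t_2-t_1)+O(1).\label{eq:window}
\end{equation}
The same bound holds for the integral of $\iota\cos\vp_j$, since $\iota(\mu t)$ varies by $o(1)$ on each window.

Finally, choose $\zeta$ so that the sum of $|A(\zeta)-A|$ over all gates is below $\delta/2$.
Use the implicit function theorem to solve
$\omega_j+\eps\sum_k\bar f_{jk}(\omega)+\eps^2R_j^0=\zeta\nu_j+\mu d_j$.
Integrating eq.~\eqref{eq:second}, with $\tilde\vp-\vp=O(\eps)$ and with $\delta'$ and then $\eps$ small, proves the claim.
\end{proof}

\section{Effects of Threshold Heterogeneity on the Dynamic Repertoire}

We now build a circuit of gates for each target, replace its neurons by bands of thresholds, and show that a generic density contains all the circuits.

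\subsection{Dynamics of Resonant Circuits}

The state of the circuit will be
\begin{equation}
x_i=\vp_i-\vp_{n+i}-\vp_{2n+i}-\vp_{3n+i},\qquad\text{where }\nu_i=\nu_{n+i}+\nu_{2n+i}+\nu_{3n+i}\quad(i\le n).\label{eq:x}
\end{equation}
It is unchanged if $\vp$ is replaced by $\psi$.

\begin{proposition}\label{prop:circuit}
Let $G\ne0$, and fix a target $F$ and $\delta>0$.
There are $\nu_1,\dots,\nu_M>0$ with pairwise irrational ratios, satisfying eq.~\eqref{eq:x}, for which the following holds.
For all small $\zeta$, and then all small $\eps$, there are $\omega_j=\zeta\nu_j+O(\eps)$ and positive $\alpha,\gamma=O(\eps^2)$ such that, for every input \eqref{eq:input} and every admissible $q$, we have $|x(0)|\le\delta$ and $x$ is a $\delta$-solution of $dx/dT=F(x,\lambda)$ in the time $T=\gamma t$.
\end{proposition}

\begin{proof}
Fix rationally independent $\nu_{n+1},\dots,\nu_{4n}>0$, define $\nu_1,\dots,\nu_n$ by eq.~\eqref{eq:x}, and put
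$\chi_i=\nu_i^{-1}-\nu_{n+i}^{-1}-\nu_{2n+i}^{-1}-\nu_{3n+i}^{-1}<0$.
We first treat targets of the form $F=P(x)+\chi\lambda$.
By uniform approximation we may assume that each $P_i$ is a finite sum of terms $a\cos(\bm k\cdot x+\beta)$, with $a>0$ and $\bm k\in\Z^n$.

\textit{The wiring.}
We describe each neuron by an integer linear form in a set of symbols.
Its frequency is obtained by substituting a positive number for each symbol, and every symbol is itself a neuron.
The symbols $X_1,\dots,X_{4n}$ stand for the neurons above, and $\mathsf x_i=X_i-X_{n+i}-X_{2n+i}-X_{3n+i}$.

Each term of each $P_i$ receives a module with its own symbols: a slow neuron $Y$, a root $O$, and separators $D_1,\dots,D_Q$, where $Q=8n+4$.
Write the word
\[
D_1D_2\,X_1\,D_3D_4\,X_2\cdots X_{4n}\,D_{Q-3}D_{Q-2}\,Y\,D_{Q-1}D_Q
\]
of length $L=12n+5$ twice, and call the letters $\ell_1,\dots,\ell_{2L}$.
Since $2$ and $3$ are coprime, there are nonzero integers $c_j$, divisible by $3^{L+1}$ for $j\le L$ and by $2^{L+1}$ for $j>L$, such that
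\begin{equation}
H:=\sum_{j=1}^{2L}c_j\ell_j=X_i+2Y+\bm k\cdot\mathsf x.\label{eq:H}
\end{equation}
Define $\Pi_0,\dots,\Pi_{2L}$ by $\Pi_L=6^{L+1}O$ and $\Pi_j-\Pi_{j-1}=c_j\ell_j$.
The \textit{chain} of the module consists of
\[
U_j=\Pi_j/3^{j+1}\ \ (j<L),\qquad U_L=O,\qquad U_j=\Pi_j/2^{2L+1-j}\ \ (j>L).
\]
We add $H$ and the $U_j$ with $j\ne L$ as neurons, and call them \textit{locked}.
Each has a \textit{defining relation}.
For $j>L$, $U_j$ is a combination of $U_{j-1}$ and $\ell_j$; for $j<L$, it is a combination of $U_{j+1}$ and $\ell_{j+1}$; and $H=2U_{2L}-3U_0$.
In each case both coefficients are integers of modulus at least $2$.
The module has $32n+17$ neurons in all.

We give the symbols other than $X_1,\dots,X_n$ rationally independent frequencies.
By Lemma~\ref{lem:general} in Appendix B, all frequency ratios are then irrational, and the only gates are the following.
Each defining relation gives a gate into its locked neuron.
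The relation $\nu_H=\nu_i+2\nu_Y$ gives a \textit{weak} gate into $i$ and another into $H$.

\textit{The strengths.}
Fix the separator frequencies, set $\nu_Y=0$ for the moment, and let $\nu_O\to\infty$.
All chain frequencies become positive.
For a defining gate into a chain neuron, with $k$ its chain input, $\nu_k$ times the bracket in eq.~\eqref{eq:A} tends to $1/m-m\ne0$.
For the defining gate into $H$, the bracket tends to $1/\nu_i$.
We can therefore fix $\nu_O$ so that the defining gate into each locked neuron $j$ has a finite, nonzero limiting strength $A_j$ as $\nu_Y\to0$.

For $m'=1$, eq.~\eqref{eq:A} reduces to
\[
A=\frac{(m^2-1)\nu_k^3}{(m^2\nu_k^2-\nu_l^2)(\nu_l^2-\nu_k^2)}.
\]
Both weak gates thus have strength $-3\nu_Y^3\nu_i^{-4}(1+o(1))$ as $\nu_Y\to0$.
For a small parameter $\eta>0$, common to all modules, choose each $\nu_Y$ so that this strength is $-\eta a(1+o(1))$ as $\eta\to0$.
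Rational independence excludes only countably many values.
We take $\iota(\tau)=\eta\lambda(\eta\tau)$.
Since $\nu_Y$ is of order $\eta^{1/3}$, all the terms $\iota/\nu_j$ tend to zero with $\eta$.

\textit{Locking.}
For a locked neuron $j$ with defining gate $\{k,l\}$, put $\vt_j=\psi_j-m\psi_k-m'\psi_l$.
Choose an angle $\vt_j^*$ with $A_j\sin\vt_j^*>0$ and set $d_j=-A_j\cos\vt_j^*$.
For all other neurons set $d_j=0$.
As $\eta\to0$, the velocities of the $\vt_j$ under eq.~\eqref{eq:avg} converge uniformly to
\begin{equation}
\frac{d\vt_j}{d\tau}=V_j-mV_k-m'V_l,\label{eq:lock}
\end{equation}
where $V_j=d_j+A_j\cos\vt_j$ for locked neurons and $V_j=0$ for the others.
Order each module outward from its root, with $H$ last.
Then eq.~\eqref{eq:lock} is triangular, and $\vt^*$ is an equilibrium with negative eigenvalues $-A_j\sin\vt_j^*$.

Unwinding the defining relations gives
\begin{equation}
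\psi_H-2\psi_Y-\psi_i=\bm k\cdot x+\Theta(\vt),\label{eq:offset}
\end{equation}
where $\Theta$ is an integer linear form in the angles of this module.
The angle of $U_0$ has coefficient $-3$ in $\Theta$, and its equilibrium value can be chosen in an interval of length $\pi$.
We can therefore arrange that $\Theta(\vt^*)=\beta+\pi$ modulo $2\pi$.

After an arbitrarily small change of $\vt^*$, the point $\vt=0$ lies in its basin.
To see this, proceed in the triangular order.
If the earlier angles converge to their equilibrium values, then $d\vt_j/d\tau=d_j+A_j\cos\vt_j+f(\tau)$, where $f\to0$ and $f$ does not depend on $d_j$.
Outside any small neighborhoods of the unforced equilibria, the velocity eventually has its unforced sign.
Hence $\vt_j$ converges to a lift of either the sink $\vt_j^*$ or the source $-\vt_j^*$.
The solution starting at $0$ is nondecreasing in $d_j$, whereas each lift of the source is strictly decreasing in $d_j$.
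Convergence to a source therefore occurs for at most countably many $d_j$, and we avoid these.

\textit{The slow flow.}
Apply Proposition~\ref{prop:avg} with accuracy $\eta^2$.
Since $\psi(0)=O(\zeta)$, we may assume $|\psi(0)|\le\eta$.
As $\eta\to0$, $\vt$ is an $o(1)$-solution of eq.~\eqref{eq:lock} starting within $o(1)$ of $0$.
By Lemma~\ref{lem:persist}, for small $\eta$ it stays in any prescribed neighborhood of $\vt^*$ after a time $\tau_0$ that does not depend on $\eta$.

The only gates into $X_1,\dots,X_{4n}$ are the weak gates into $X_1,\dots,X_n$.
By eqs.~\eqref{eq:avg} and \eqref{eq:offset}, in the time $T=\eta\tau$ the path $x$ is a $4\eta$-solution of
\[
\frac{dx_i}{dT}=\chi_i\lambda(T)-\sum_{\text{terms of }P_i}a\,(1+o(1))\cos\big(\bm k\cdot x+\Theta(\vt)\big).
\]
The right-hand side is bounded, and for $T\ge\eta\tau_0$ it is as close to $P_i(x)+\chi_i\lambda$ as we wish.
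This proves the claim for $F=P+\chi\lambda$, with $\alpha=\zeta\mu\eta/2$ and $\gamma=\eta\mu$.

\textit{General input dependence.}
We use the case just proved in dimension $n+1$, with coordinates $(x,y)$ and input vector $(\chi,\chi_0)$.
The extra coordinate estimates the signal.
Take $K\ge2|\chi_0|+1$, and let $\hat\lambda(y)$ be $Ky/\chi_0$ clipped to $[-1,1]$.
For $|y|\le1$ set
\[
P(x,y)=\big(F(x,\hat\lambda(y))-\chi\hat\lambda(y),\ -Ky\big),
\]
and extend $P$ continuously to the torus.
Consider a $\delta'$-solution with $|y(0)|\le\delta'$.
While $|y|\le1$, variation of constants and integration by parts in the error term give
\[
\Big|y(T)-\chi_0\int_0^T\ee^{-K(T-T')}\lambda(T')\,dT'\Big|\le\delta'+\delta'(1+1/K)\le3\delta'.
\]
For small $\delta'$ this keeps $|y|<1$ forever.
Since $\lambda$ is $1$-Lipschitz, it also gives $|\hat\lambda(y)-\lambda|\le\ee^{-KT}+1/K+3K\delta'/|\chi_0|$.
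Choose $K$ large and then $\delta'$ small.
The difference between $F(x,\hat\lambda)+\chi(\lambda-\hat\lambda)$ and $F(x,\lambda)$ is bounded independently of $K$, and is uniformly small for $T\ge K^{-1/2}$.
Thus $x$ is a $\delta$-solution for $F$.
Relabeling the neurons restores eq.~\eqref{eq:x}.
\end{proof}

\subsection{Dynamics of Threshold Bands}

To obtain a statement that is uniform in $N$, we replace each neuron of the circuit by a fixed fraction of the population.
This is the only step that needs condition (B).

\begin{proposition}\label{prop:bands}
Let $\theta_-<\theta_c<\theta_s$, let eq.~\eqref{eq:AB} hold, and fix $F$ and $\delta$.
Take $\zeta$ and then $\eps$ sufficiently small in Proposition~\ref{prop:circuit}, and let $\theta_j$ be the resulting thresholds.
Then the bands $B_j=[\theta_j-\eps^5,\theta_j+\eps^5]$ are disjoint and lie in $(\theta_-,\theta_c)$.
Moreover, there is one setting, with $I_*=\theta_c^2/4$, at which a network of any size emulates $F$ to accuracy $\delta$, provided that the empirical distribution $p_N$ of its thresholds on $[\theta_-,\infty)$ satisfies
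\begin{equation}
|p_N(B_j)-\eps|<\eps^5\quad(j\le M),\qquad p_N\Big([\theta_-,\theta_s)\setminus\bigcup_jB_j\Big)<\eps^5.\label{eq:open}
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from $\theta_j^2=\theta_c^2-\zeta^2\nu_j^2+O(\eps)$.

For each band introduce a test neuron with threshold exactly $\theta_j$.
It starts at rest and receives $I$ and the field $\sigma_N=(s,u)$ of the network, but does not act on the network.
Let $\vp_j$ be its phase, and let $\sigma$ be the field that the test spikes would generate with weight $\eps$.
Then eq.~\eqref{eq:phase} holds with $q_j=Z_j\cdot(\sigma_N-\sigma)$.
Describe each neuron of $B_j$ by the same change of variables as its test neuron, and write its phase as $\vp_j+\Delta$, so that $\Delta(0)=0$.

Consider the maximal time interval on which $|\sigma_N|\le\eps^{1/2}$ and all $|\Delta|\le\eps^3$.
On it, neurons with $\theta\ge\theta_s$ never fire, because at $w=\theta/2$ eq.~\eqref{eq:w} gives $\dot w\le I-\theta_s^2/4+s|E|<0$.
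The other neurons form a fraction $O(\eps)$ of the population.
Their interspike intervals are bounded below, since the coefficients of eq.~\eqref{eq:w} are bounded.
Hence $\sigma_N=O(\eps)$, and likewise $\sigma=O(\eps)$.
Each spike in a band is displaced by $O(\eps^3)$ from the corresponding test spike.
Together with eq.~\eqref{eq:open}, this shows that the integral of $|\sigma_N-\sigma|$ over any unit time interval is $O(\eps^4)$.
Thus $q$ is admissible on the maximal interval, and the estimates in the proof of Proposition~\ref{prop:avg} apply there.

Since $w(1-\cos\vp)$ is bounded, the threshold mismatch changes the phase velocity by $O(\eps^5)$.
Therefore
\begin{equation}
\dot\Delta=\big[Z_j'(\vp_j)\cdot\sigma_N+O(\eps^2)\big]\Delta+O(\eps^5).\label{eq:Delta}
\end{equation}
Write $\sigma_N=\eps\sum_kS_k+\rho+(\sigma_N-\sigma)$.
The function $Z_j'(\vp_j)\cdot S_k(\vp_k)$ has mean zero for $k\ne j$.
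For $k=j$, the Fourier coefficients of Appendix A give the mean
\[
\frac{\omega_j}{2\pi}\Big[\frac{J\tau_s\,[1+(2E-\theta_j)\tau_s]}{1+\omega_j^2\tau_s^2}-\frac{2\kappa\tau_u^2}{1+\omega_j^2\tau_u^2}\Big],
\]
which is negative for small $\zeta$ by eq.~\eqref{eq:AB}.
As in eq.~\eqref{eq:window}, the integral over $[t_1,t_2]$ of the bracket in eq.~\eqref{eq:Delta} is then at most $O(1)-c'\eps(t_2-t_1)$, with $c'>0$ independent of $\eps$.
Variation of constants gives $\Delta=O(\eps^4)$.
Both bounds defining the maximal interval have been strictly improved, so that interval is $[0,\infty)$, and Proposition~\ref{prop:circuit} applies to the test neurons.

It remains to check the readout, for which we take $\Omega_j=\zeta\nu_j$.
Fix $t_0$.
By eq.~\eqref{eq:lin}, the spikes of band $k$ in $[t-t_0,t]$ occur at times $t'$ with $\psi_k(t)+\zeta\nu_kt'\in2\pi\Z+o(1)$.
For $k=j$, each volley contributes $\eps(\ee^{\ii\psi_j(t)}+o(1))$ to $\hat r_j$.
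For $k\ne j$, the contributions are $\eps$ times a geometric sum, up to $o(\eps)$.
This sum is bounded independently of $t_0$, because $\nu_j/\nu_k\notin\Z$.
Neurons outside the bands contribute $o(\eps)$.
Consequently
\[
\hat r_j(t)=\frac{\eps\Omega_jt_0}{2\pi}\big[\ee^{\ii\psi_j(t)}+O(1/t_0)+o(1)\big].
\]
Choosing $t_0$ large and then $\eps$ small puts $\hat x$ within $\delta$ of $x$.
\end{proof}

\subsection{One Population for All Targets}

Equation~\eqref{eq:open} constrains only the lower edge of the threshold distribution, and it is an open condition.
These two facts yield the theorem.

\begin{proof}[Proof of Theorem~\ref{thm}]
For a target $F$ and $\delta>0$, consider all choices of $\theta_c,\theta_s,\zeta,\eps$ allowed by Proposition~\ref{prop:bands} for which $I_*<I_-+\delta$ in the original units.
Let $\mathcal U(F,\delta)$ be the set of $p\in\mathcal P$ that satisfy eq.~\eqref{eq:open}, in place of $p_N$, for at least one such choice.
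It is open in $L^1$.

To see that it is dense, take $p_0\in\mathcal P$ and $0<\delta'<1$.
Choose $\theta_s>\theta_-$ such that $p_0$ has mass less than $\delta'$ below $\theta_s$.
Choose $\theta_c\in(\theta_-,\theta_s)$ so close to $\theta_-$ that eq.~\eqref{eq:AB} and the bound on $I_*$ hold.
Apply Proposition~\ref{prop:bands} with $M\eps<\delta'$.
Let $p$ have mass $\eps$ on each band, vanish elsewhere below $\theta_s$, and equal the appropriate multiple of $p_0$ above $\theta_s$.
Then $p\in\mathcal U(F,\delta)$ and $\|p-p_0\|_{L^1}<3\delta'$.

For each $n$ choose a countable, uniformly dense family of targets.
Let $\mathcal U$ be the intersection of the sets $\mathcal U(F,1/m)$ over all these targets and all integers $m\ge1$.
By Baire's theorem it is a dense $G_\delta$ set.
Given $p\in\mathcal U$ and any $F$ and $\delta$, pick $\tilde F$ in the family within $\delta/2$ of $F$, and pick $m>2/\delta$.
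Since $p\in\mathcal U(\tilde F,1/m)$, the strong law of large numbers shows that, almost surely, $p_N$ satisfies the corresponding inequalities \eqref{eq:open} for all large $N$.
The network then emulates $\tilde F$ to accuracy $1/m$, and hence $F$ to accuracy $\delta$.
\end{proof}

If the thresholds may depend on the target and on $N$, inhibition is not needed.

\begin{corollary}
Assume only (A).
For every $F$ and $\delta>0$, and every sufficiently large $N$, there are thresholds in $[v_-,v_-+\delta]$ and a setting at which the network emulates $F$ to accuracy $\delta$.
\end{corollary}

\begin{proof}
Take $\theta_-<\theta_c<\theta_s$ close together, and take $\eps=1/N$ in Proposition~\ref{prop:circuit}.
Give one neuron each threshold $\theta_j$, and give all others the threshold $\theta_s$.
As in the proof of Proposition~\ref{prop:bands}, the latter stay silent, so that $q=0$, and the readout estimate holds.
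\end{proof}

\section{Conclusion}

Within-type heterogeneity alone can give a population an unlimited dynamic repertoire.
In the model \eqref{eq:v}--\eqref{eq:us}, under conditions (A) and (B), a Baire-generic threshold density lets one population with one synaptic weight approximate every input-driven flow on a torus.
A vector field on a bounded box extends to a torus, so the targets include chaotic attractors and memories with any number of stable states.
They also include the two- and three-population mean-field equations of Ref.~\cite{gast22}, restricted to a bounded box and driven through one of their currents.
In this sense, variation within one cell type can reproduce dynamics that were obtained there by coupling several types.

The result has clear limits.
It assumes $b=0$, infinite peak and reset potentials, no noise, and a start from rest.
The emulation is approximate and slow, it involves a small fraction of the neurons, and we give no useful bounds on the windows of current or on the network size.
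Genericity is topological: the universal densities constructed here have fine structure at all scales near their lower edge, and we make no claim about the Lorentzian itself or about bounded densities.
However, every density in $\mathcal P$ is an $L^1$ limit of universal ones.
In this model, therefore, neither the width of a threshold distribution nor a histogram of finite precision places any bound on the complexity of the population's repertoire.

\appendix

\section{Appendixes}

\subsection{Appendix A: Gate strengths}

Here we prove eq.~\eqref{eq:Rbar}, with $\omega=\zeta\nu$ throughout.
The nonzero Fourier coefficients of $Z_j$, and those of $S_k$, are
\[
z_{j,0}=\frac{(2E-\theta_j,\,-2)}{\omega_j},\qquad z_{j,\pm1}=-\frac{z_{j,0}}2\mp\frac{\ii}2(1,0),\qquad
S_{k,m}=\frac{\omega_k}{2\pi}(\Lambda+\ii m\omega_k)^{-1}\bm J.
\]
For $j\ne k$, the coefficient of $\ee^{\ii(e\vp_j+m\vp_k)}$ in $f_{jk}$ is $f_{jk}^{e,m}=z_{j,e}\cdot S_{k,m}$, where the product is bilinear.
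For $(e,m)\ne(0,0)$, the coefficient in $h_{jk}$ is $f_{jk}^{e,m}/[\ii(e\omega_j+m\omega_k)]$.

Let $j,k,l$ be distinct, and consider a mode of $R_{jkl}+R_{jlk}$ with $e\nu_j+m\nu_k+m'\nu_l=0$.
If $e=0$, then $m=m'=0$, and the mode contributes to $R_j^0$.
The modes with $e=\pm2$ arise only from $-(\partial_jh_{jk})f_{jl}-(\partial_jh_{jl})f_{jk}$.
For $e=2$ the coefficient is
\[
-f_{jk}^{1,m}f_{jl}^{1,m'}\Big[\frac1{\omega_j+m\omega_k}+\frac1{\omega_j+m'\omega_l}\Big]=0,
\]
because the two denominators sum to zero.
The case $e=-2$ is its complex conjugate.

The modes with $e=-1$ are the gates into $j$, and those with $e=1$ are their conjugates.
For a gate we have $\nu_j=\xi+\xi'$.
The three terms $-(\partial_jh_{jk})f_{jl}$, $-(\partial_kh_{jk})f_{kl}$, and $Z_j\cdot\rho_{kl}$ of $R_{jkl}$ contribute, in this order, $1/\zeta$ times
\begin{equation}
-\frac{f_{jk}^{-1,m}f_{jl}^{0,m'}}{\xi'}
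+\sum_{|e|\le1}\frac{(m-e)f_{jk}^{-1,m-e}f_{kl}^{e,m'}}{\xi'+e\nu_k}
+\frac1{\nu_k}\sum_{|e|\le1}\big[z_{j,-1}\cdot(\Lambda+\ii\omega_j)^{-1}\Lambda S_{k,m-e}\big]f_{kl}^{e,m'}.\label{eq:three}
\end{equation}
As $\zeta\to0$, we have $f_{jk}^{e,m}\to a_eG\nu_k/\nu_j$, where $a_0=1$ and $a_{\pm1}=-1/2$.
The square bracket in eq.~\eqref{eq:three} tends to $-G\nu_k/(2\nu_j)$ for each $e$.
Since $\sum_ea_e=0$, the third term tends to zero.
The first term tends to
\[
\frac{G^2\nu_k\nu_l}{2\nu_j^2\xi'}=\frac{G^2}{2mm'}\,\frac{\xi}{\nu_j^2}.
\]
In the second term, write $(m-e)\nu_k=\nu_j-(\xi'+e\nu_k)$ and use $\sum_ea_e=0$ again.
Its limit is
\[
-\frac{G^2\nu_l}{2\nu_k}\sum_{|e|\le1}\frac{a_e}{\xi'+e\nu_k}
=\frac{G^2\nu_k\nu_l}{2\xi'(\xi'^2-\nu_k^2)}=\frac{G^2}{2mm'}\,\frac{\xi}{\xi'^2-\nu_k^2}.
\]
Adding the same expressions with $k$ and $l$ exchanged gives $G^2A/2$, with $A$ as in eq.~\eqref{eq:A}.
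Adding the conjugate mode gives eq.~\eqref{eq:Rbar}.

\subsection{Appendix B: Absence of unintended resonances}

Here we show that the separators remove all gates except those listed in the proof of Proposition~\ref{prop:circuit}.

\begin{lemma}\label{lem:general}
Suppose that the symbols other than $X_1,\dots,X_n$ have rationally independent frequencies.
Then every nontrivial rational relation among the frequencies of at most three neurons is a multiple of a defining relation, or of a relation $\nu_H=\nu_i+2\nu_Y$.
\end{lemma}

\begin{proof}
Write $\equiv$ for equality of frequencies, that is, for equality of forms modulo the rational span of $\mathsf x_1,\dots,\mathsf x_n$.
A nonzero element of this span involves at least four symbols, all among the $X$'s.
Hence any three symbols are independent, and in every relation the coefficients of each $Y$, $O$, and separator must cancel.
We consider only the neurons that occur in the relation with nonzero coefficients.

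\textit{No chain neuron occurs.}
Then some $H\equiv X_i+2Y$ occurs.
To cancel $Y$, the neuron $Y$ must occur too.
The third neuron must cancel a nonzero multiple of $X_i$.
It cannot be the $H$ of another module, whose $Y$ would remain, so it is $X_i$.
In particular, two neurons outside the chains are never proportional, and $H\not\equiv0$.

If a chain neuron occurs, then cancellation of its root requires at least two from the same chain.
Each is a multiple of some $\Pi_j$, and the coefficients of these $\Pi_j$ sum to zero.
A difference $\Pi_{j'}-\Pi_j$ is the weighted sum of a block of consecutive letters.
The separators appear in the order $D_1,\dots,D_Q,D_1,\dots,D_Q$, and the two occurrences of each have opposite coefficients.
If a block contains $b$ occurrences of separators, then exactly $\min(b,2Q-b)$ separators survive in its sum.

\textit{Two chain neurons occur.}
A block sum is then equivalent to zero or to a multiple of a neuron outside the chains.
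Such a neuron contains no separator unless it is one, so $b\le1$ or $b\ge2Q-1$.
If $b\le1$, the block is a single letter or two distinct letters.
A single letter gives a defining relation.
Two letters are impossible, since one of them is a separator and their sum is not a multiple of it.
If $b=2Q-1$, the block omits only the first or the last letter.
Its sum is $H$ minus a nonzero multiple of a separator, which is not a multiple of that separator.
If $b=2Q$, the block is the whole word, and we obtain the defining relation of $H$.

\textit{Three chain neurons occur.}
Two adjacent blocks then have proportional sums, with nonzero ratio, so the same separators survive in both.
Thus no separator occurs exactly once in their union.
The union has at least two letters and hence contains a separator, so it must be the whole word.
The first block is then a proper initial segment, in which some separator survives.
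This separator has opposite coefficients in the two blocks, so the ratio is $-1$.
This gives $H\equiv0$, a contradiction.
\end{proof}

Every relation in the lemma involves three neurons, so all frequency ratios are irrational.
Each relation has a coefficient $\pm1$, so it can be solved with integer coefficients only for a neuron whose own coefficient is $\pm1$.
This gives exactly the gates used in the main text.

\end{document}
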